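# A Sharp Doppler Threshold for Zero Queue Length Violation in Band-Limited Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** The queue length violation probability measures how reliably a wireless link meets a latency target. Li, Chen, and Letaief showed that, in i.i.d. Rayleigh fading, finite average power can make it decay like any fixed iterated exponential. In this paper, we determine how far channel memory can improve that result. We consider a single-antenna link with constant arrivals, exact causal channel knowledge, and a Doppler spectrum that is bounded below on its band, as in Clarke's model. If the transmitter observes only the power gains, zero violation is possible at some finite power if and only if the normalized Doppler frequency is below $1/4$. If it also observes the phases, the threshold is $1/2$. At and above the threshold, for every sufficiently large power $P$, the best violation probability at queue length $q$ is the reciprocal of a tower of exactly $q+1$ exponentials with $\Theta(P)$ on top. The lower bound covers all causal policies of the given type. For gain observations, it holds even when the past of the complex channel determines its entire future.

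## I. Introduction

Industrial control and other time sensitive services require that long queues be extremely rare. A transmitter that observes both its buffer and its channel can meet this demand by spending a large power on the few occasions when a backlog builds up. It is therefore important to know how much reliability a finite average power can buy.

Effective capacity describes policies whose queue length tails are exponential [2]. Li, Chen, and Letaief [1] went beyond this regime and sorted i.i.d. fading links into three scenarios. At finite power, the violation probability can be zero in Scenario 1, exponentially small in Scenario 2, and as small as any fixed iterated exponential in Scenario 3. They placed Rayleigh fading, where channel inversion needs infinite power [3], in Scenario 3. They also asked for necessary and sufficient conditions and for richer channel models. Later work bounded delay-constrained capacities [4], [5] and approximated the tail of a given policy [6].

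Mobile fading is usually modeled as band-limited [7], and band-limited processes are predictable [8]. Prediction could change the scenario of a link. Indeed, knowing whether the next gain will exceed the current one is enough to keep the queue bounded. To our knowledge, it has not been determined when a causal transmitter can achieve this.

In this paper, we answer the question for Doppler spectra that are bounded below on their band. Let $\nu$ be the maximum Doppler frequency multiplied by the slot length. The critical value is $\nu_c=1/4$ for a transmitter that observes only gains, as the policies of [1] do. It is $\nu_c=1/2$ if phases are also observed. Below $\nu_c$, we construct a finite-power policy that remembers past observations and lets the queue exceed one slot's arrivals only finitely often. At and above $\nu_c$, we prove a tower lower bound for every causal policy, and a memoryless policy matches it at large power up to a constant factor in power.

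The main contribution is the converse for gain observations when $1/4\le\nu<1/2$. There the complex channel has zero prediction error, so no argument based on its innovations applies. We must show that no nonlinear processing of infinitely many exact gains can reliably foresee a deep fade. To do so, we insert a fade into the future, and then reproduce its effect on all past gains by slightly moving the complex zeros of the original channel.

Several ingredients have precedents. Towers caused by spending energy on rare events occur in feedback coding, where Gallager and Nakiboğlu [9] proved upper and lower bounds. The doubling of bandwidth under squaring is familiar in phase retrieval [10]. Lemma 2 is a simple quantitative version of Ramer's change of variables [11]. Lemma 4 perturbs a Fejér–Riesz type factorization, and Lemma 5 is a tolerance property in the spirit of [12].

We write $\exp_k$ for the $k$-fold iterated exponential, $\langle t\rangle=1+|t|$, $\operatorname{sinc}t=(\sin t)/t$, and $\mathbb E\{X;A\}=\mathbb E\{X\,\mathbb I\{A\}\}$. Positive constants $c$ and $C$ depend only on the Doppler spectrum, and $C$ may change from line to line.

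## II. System Model

We use the link of [1] with time-correlated fading. The noise power, the time-bandwidth product of a slot, and the arrivals per slot are all set to one.

### A. Physical Layer

Time is measured in slots. Let $h(t)$ be a stationary circularly symmetric complex Gaussian process with unit variance and spectral density $S$. With $\omega_0=2\pi\nu>0$, we assume throughout that

$$
S(\omega)=0\ \text{ for }|\omega|>\omega_0,\qquad \inf_{|\omega|<\omega_0}S(\omega)>0. \tag{1}
$$

Clarke's spectrum $S(\omega)=1/\big(\pi\sqrt{\omega_0^2-\omega^2}\big)$ satisfies Eq. (1). So does the flat spectrum, which gives i.i.d. slots when $\nu=1/2$.

The power gain in slot $n$ is $X_n=|h(n)|^2$, which is exponential with mean one. Sending $s[n]$ nats costs

$$
P[n]=\big(e^{s[n]}-1\big)/X_n. \tag{2}
$$

Since $S$ is a density, adjacent coefficients are not perfectly correlated. Hence

$$
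\Pr\{X_{n\pm1}\le x\mid h(n)\}\le Cx. \tag{3}
$$

### B. Network Layer

The buffer is infinite, $q[1]=0$, and

$$
q[n+1]=q[n]+1-s[n],\qquad 0\le s[n]\le q[n]+1. \tag{4}
$$

A policy is *gain-aware* if $s[n]$ is a measurable function of $(X_m)_{m\le n}$ and a random seed independent of $h$. It is *phase-aware* if it may use $(h(m))_{m\le n}$ instead. The function may depend on $n$, and either type of policy can compute $q[n]$. Our lower bounds allow the infinite past, while our constructions use only slots $m\ge1$. We set $\nu_c=1/4$ for gain-aware policies and $\nu_c=1/2$ for phase-aware policies.

For integers $q\ge0$, define

$$
P_{\rm avg}=\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\mathbb E\{P[n]\},\qquad
\varepsilon(q)=\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\Pr\{q[n]>q\}. \tag{5}
$$

When the pathwise violation frequency used in [1] exists, $\varepsilon(q)$ is its expectation.

## III. Queue Length Tails under Correlated Fading

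In this section, we first construct the policies. We then show that past observations cannot exclude deep fades when $\nu\ge\nu_c$. Finally, we turn this property into a lower bound on the tail.

### A. Zero Violation below the Critical Doppler Frequency

Our policies work in rounds. A round starts in slot $n$ if $q[n]=0$. In slot $n+k$ of that round, the transmitter sends all $k+1$ nats and ends the round if $X_{n+k}\ge h_{\rm th}^k$. Otherwise it stays silent. This is a variant of the threshold policy in [1].

We charge the energy and the violations of a round to its starting slot. The expected number of slots with queue length above $q$ that are charged to slot $n$ is at most $\sum_{k\ge q}\Pr\{X_{n+k}<h_{\rm th}^k\}$.

For $b\ge5$, let

$$
\tau_0=e^{-b},\qquad \tau_k=\exp\big(-4^{-k}/\tau_{k-1}\big). \tag{6}
$$

**Lemma 1.** For every $\nu>0$,

$$
\sum_{j\ge k}\tau_j\le 1/\exp_{k+1}(b/2),\qquad k\ge0, \tag{7}
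$$

$$
\mathbb E\{X_n^{-1};\,X_n\ge\tau_k,\ X_{n-1}<\tau_{k-1}\}\le C4^{-k},\qquad k\ge1. \tag{8}
$$

The policy with $h_{\rm th}^k=\tau_k$ has $P_{\rm avg}\le eb+C$ and $\varepsilon(q)\le1/\exp_{q+1}(b/2)$ for all $q\ge0$.

*Proof:* Put $a_k=\exp_{k+1}(b/2)$, so that $a_k\ge2\cdot4^{k+1}$. We claim that $1/\tau_k\ge a_k^2$. This holds for $k=0$. If it holds for $k-1$, then $4^{-k}/\tau_{k-1}\ge2a_{k-1}$, so it holds for $k$. Thus $\tau_j\le4^{-j-1}/a_j$, which gives Eq. (7).

Next, $\mathbb E\{X_n^{-1};X_n\ge\tau\}\le1+\ln(1/\tau)$ for $\tau\le1$. By Eq. (3), the left side of Eq. (8) is therefore at most $C\tau_{k-1}(1+4^{-k}/\tau_{k-1})\le C4^{-k}$.

The expected energy charged to a slot is at most $e(1+b)+C\sum_{k\ge1}e^{k+1}4^{-k}$. The tail bound follows from Eq. (7) and $\Pr\{X_n<\tau\}\le\tau$. ∎

Theorem 1 shows that, below the critical frequency, memory can take the place of power at the top of the tower.

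**Theorem 1.** Fix a policy type and let $\nu<\nu_c$. There are $P_1<\infty$ and $c>0$ such that each of the following is achieved by a policy of that type with $P_{\rm avg}\le P_1$.

- For any $M\ge1$, using channel observations from only the latest $M$ slots, $\varepsilon(q)\le1/\exp_{q+1}(cM)$ for all $q\ge1$.
- Using all observations since slot 1, $\sum_n\Pr\{q[n]>1\}<\infty$. In particular, $\varepsilon(1)=0$.

*Proof:* We start with the classical predictor. The sequence $X_n-1$ has covariance $|\mathbb E\{h(m)\overline{h(0)}\}|^2$ at lag $m$, so its spectrum lies in $[-2\omega_0,2\omega_0]$. For $\nu<1/4$, this is a proper arc of the unit circle. Approximating $1/\zeta$ on the arc by Runge's theorem gives a polynomial $Q$ with $Q(0)=1$ and $|Q|\le1/2$ on the arc.

Use $Q^{\lfloor M/\deg Q\rfloor}$ as a prediction error filter. It yields a predictor $\hat X_{n+1}$ from the latest $M$ gains whose error $\Delta=X_{n+1}-\hat X_{n+1}$ satisfies $\mathbb E\{\Delta^2\}\le Ce^{-3cM}$ for some $c>0$.

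For phase-aware policies with $\nu<1/2$, apply the same construction to $h$ and take $\hat X=|\hat h|^2$. Gaussian fourth moments give the same error bound. In both cases, $\Delta$ is a quadratic polynomial in Gaussian variables.

Set $b=5e^{cM}$, so that $\mathbb E\{\Delta^2\}\le Cb^{-3}$. A round starting in slot $n$ uses

$$
h_{\rm th}^0=\max\{\tau_0,\hat X_{n+1}\},\qquad h_{\rm th}^k=\tau_{k-1}\quad(k\ge1).
$$

By Eq. (8), the slots with $k\ge2$ contribute at most $C$ to its expected energy.

Consider a transmission in slot $n$ or $n+1$. Let $X=|z|^2$ be the gain of that slot, where $z$ is its coefficient, and let $X'$ be the gain of the other slot. In either case, the transmission implies $X\ge\tau_0$ and $X'\le X+|\Delta|$.

The function $\mathbb E\{\Delta^2\mid z\}$ is a nonnegative polynomial of degree at most four in $\operatorname{Re}z$ and $\operatorname{Im}z$. All norms on such polynomials are equivalent, so it is at most $C\,\mathbb E\{\Delta^2\}$ for $|z|\le1$. For these $z$, Eq. (3) and Chebyshev's inequality give

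$$
\Pr\{X'\le X+|\Delta|\mid z\}\le C(X+1/b)+b^2\,\mathbb E\{\Delta^2\mid z\}\le C(X+1/b).
$$

It follows that

$$
\mathbb E\{X^{-1};X\ge\tau_0,\ X'\le X+|\Delta|\}\le1+C\int_{e^{-b}}^1\frac{x+1/b}{x}\,dx\le C. \tag{9}
$$

Thus the expected energy charged to a slot is bounded independently of $M$. By Eq. (7), the expected number of violations of level $q\ge1$ charged to it is at most $1/\exp_q(b/2)\le1/\exp_{q+1}(cM)$.

For the first claim, let a round starting in slot $n$ use memory $\min\{M,n\}$. For the second, let it use memory $n$, and note that $\sum_n1/\exp_2(cn)<\infty$. ∎

### B. Deep Fades Cannot Be Excluded by Past Observations

In this subsection, $\nu\ge1/4$. We regard $h$ as a random entire function. Put $\gamma(t)=e^{\omega_0|\operatorname{Im}t|}$ and $f^*(t)=\overline{f(\bar t)}$.

Let $\mathcal B$ be the Hilbert space of entire functions of exponential type at most $\omega_0$ with $\|f\|^2=\int_{\mathbb R}|f(x)|^2(1+x^2)^{-1}dx<\infty$. Then

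$$
|f^{(j)}(t)|\le C\|f\|\langle t\rangle\gamma(t),\qquad j=0,1,2. \tag{10}
$$

To see this, recall the Paley–Wiener bound $|w(t)|\le C_a\|w\|_{L^2}e^{a|\operatorname{Im}t|}$ for $w$ of type at most $a$. Apply it to $f(t)\operatorname{sinc}t$ to bound $f$ on $|t|\le2$, and then to $(f(t)-f(0))/t$. Cauchy's estimates give the derivatives.

The Cameron–Martin space $\mathcal H$ of $h$ consists of the functions $w(t)=\int e^{i\omega t}a(\omega)S(\omega)d\omega$ with $\|w\|_{\mathcal H}^2=\int|a|^2S<\infty$. By Eq. (1) and the Paley–Wiener theorem,

$$
\|w\|_{\mathcal H}\le C\|w\|_{L^2(\mathbb R)}\quad\text{for entire }w\text{ of type at most }\omega_0. \tag{11}
$$

For an orthonormal basis $(e_j)$ of $\mathcal H$, we may write $h=\sum_j\xi_je_j$ with i.i.d. standard complex Gaussian $\xi_j$. The series converges in $\mathcal B$, and $\sum_j\|e_j\|^2=\mathbb E\{\|h\|^2\}=\pi$.

We first show that a small nonlinear perturbation of the channel is hard to detect.

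**Lemma 2.** Let $u:\mathcal B\to\mathcal H$ be $\delta$-Lipschitz with $\mathbb E\{\|u(h)\|_{\mathcal H}^2\}\le\delta^2$. The laws of $h+u(h)$ and $h$ are within $C\delta$ in total variation.

*Proof:* We may assume that $\delta$ is small. Let $h_m=\sum_{j\le m}\xi_je_j$, and let $\Pi_m$ be the projection onto $e_1,\dots,e_m$ in $\mathcal H$. In standard real Gaussian coordinates $x\in\mathbb R^{2m}$, the map $h_m\mapsto h_m+\Pi_mu(h_m)$ has the form $x\mapsto x+U(x)$. Here $\mathbb E\{|U|^2\}\le C\delta^2$, and the Jacobian has Frobenius norm $\|DU\|_{\rm F}^2\le2\delta^2\sum_j\|e_j\|^2\le1/4$.

The map is therefore a bi-Lipschitz bijection. The relative entropy of its output with respect to its input equals

$$
\mathbb E\big\{\tfrac12|U|^2+x\cdot U-\ln\det(I+DU)\big\}.
$$

Gaussian integration by parts replaces $x\cdot U$ by $\operatorname{tr}DU$. The logarithmic series gives $|\operatorname{tr}DU-\ln\det(I+DU)|\le\|DU\|_{\rm F}^2$. Hence the relative entropy is at most $C\delta^2$, and Pinsker's inequality bounds the total variation by $C\delta$.

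As $m\to\infty$, the input and output converge in probability in $\mathcal B$ to $h$ and $h+u(h)$. The claim follows because total variation is lower semicontinuous under weak convergence. ∎

Next we need quantitative control of the zeros of $hh^*$. Let $K\ge K_0$, where the constant $K_0$ is large enough that a spare factor $K$ absorbs any constant below. Put

$$
L(t)=K\langle t\rangle,\qquad \lambda(t)=L(t)^{-62}.
$$

The exponents are not optimized. We omit arguments when they are clear, and note that $L$, $\lambda$, and $\gamma$ vary by bounded factors on unit squares. Writing $F=ff^*$, define the closed set

$$
\mathcal G=\{f\in\mathcal B:\ \|f\|\le K,\ \ |F|+|F'|\ge\lambda\gamma^2\text{ on }\mathbb C\}.
$$

**Lemma 3.** $\Pr\{h\notin\mathcal G\}\le C/K^2$.

*Proof:* Suppose that two linear functionals $\ell_1,\ell_2$ have dual vectors $w_1,w_2\in\mathcal H$ of norm at most $N$, meaning $\ell_i(w_j)=\mathbb I\{i=j\}$. Then the covariance of $(\ell_1(h),\ell_2(h))$ is at least $I/(2N^2)$. Hence

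$$
\Pr\{|\ell_1(h)|+|\ell_2(h)|\le r\}\le C(Nr)^4.
$$

For $t_0$ with $y=\operatorname{Im}t_0\ge0$, put $a=1/(2+2y)$ and

$$
\kappa(t)=\gamma(t_0)\,e^{-i(\omega_0-2a)(t-t_0)}\operatorname{sinc}^2(a(t-t_0)).
$$

This function has type at most $\omega_0$, and $|\kappa(x)|\le C(1+a|x-\operatorname{Re}t_0|)^{-2}$ on $\mathbb R$. By Eq. (11), both $\kappa$ and $(t-t_0)\kappa$ have $\mathcal H$-norm at most $CL^2$.

Bounded linear combinations of these two functions are dual to the pair $(w(t_0),w'(t_0))/\gamma(t_0)$, so that pair has $N\le CL^2$. For $y>0$, the functions $\kappa_1=(t-\bar t_0)\kappa/(2iy)$ and $\kappa_1^*$ are dual to $(w(t_0),w(\bar t_0))/\gamma(t_0)$, with $N\le CL^2(1+1/y)$. The lower half-plane follows by applying $*$.

Let $\theta=L^{-20}$. We bound the probability that $\|h\|\le K$ and that one of the inequalities

$$
|h(t)|+|h'(t)|\ge\theta\gamma,\qquad |h(t)|+|h(\bar t)|\ge\theta\gamma \tag{12}
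$$

fails in a given unit lattice square. By Eq. (10), $|h'|$ and $|h''|$ are then at most $CL\gamma$. There are three cases.

- If the first inequality fails, its left side is at most $C\theta\gamma$ at a point of a grid of mesh $\theta/L$. This has probability at most $C(L/\theta)^2(L^2\theta)^4=CL^{-30}$.
- If the second fails with $|\operatorname{Im}t|\ge L^{-5}$, the same argument gives $C(L/\theta)^2(L^7\theta)^4=CL^{-10}$.
- If the second fails with $|\operatorname{Im}t|<L^{-5}$, then $|h(x)|\le CL^{-4}$ at a point of a real grid of mesh $L^{-5}$. This has probability at most $CL^{-3}$.

The sum over all squares is at most $CK^{-3}$. Also, $\Pr\{\|h\|>K\}\le\pi/K^2$.

Now suppose that $\|h\|\le K$ and that Eq. (12) holds everywhere. Let $F=hh^*$. Since $|F|+|F'|$ is the same at $t$ and $\bar t$, we may assume $|h^*(t)|\ge\theta\gamma/2$. Using $h=F/h^*$ and its derivative, we obtain

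$$
\theta\gamma\le|h|+|h'|\le\frac{CL\,(|F|+|F'|)}{\theta^2\gamma}.
$$

Thus $|F|+|F'|\ge L^{-61}\gamma^2/C\ge\lambda\gamma^2$. ∎

The next lemma is the key step. It shows that a small, rapidly decaying change of the past is almost invisible in the gains. The change need not be band-limited.

**Lemma 4.** Let $\nu\ge1/4$. For integers $n\le0$, let $w_n:\mathcal B\to\mathbb C$ be affine maps with

$$
|w_n(f)|\le(K\langle n\rangle)^{-1000}(1+\|f\|).
$$

Then the laws of $(|h(n)+w_n(h)|^2)_{n\le0}$ and $(X_n)_{n\le0}$ are within $C/K^2$ in total variation.

*Proof:* For $f\in\mathcal G$, we construct a band-limited function $f+u(f)$ that has exactly the perturbed past gains. We then apply Lemma 2.

*Step 1: Interpolating the change in the gains.* For $n\le0$, let

$$
J_n(t)=\operatorname{sinc}(\pi(t-n))\prod_{j=1}^{992}\frac{n-j}{t-j}.
$$

This function is entire and real on $\mathbb R$. It equals one at $n$ and zero at the other nonpositive integers. Moreover,

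$$
|J_n(t)|\le C\langle n\rangle^{992}\langle t\rangle^{-992}e^{\pi|\operatorname{Im}t|}.
$$

We have $e^{\pi|\operatorname{Im}t|}\le\gamma(t)^2$ precisely because $\nu\ge1/4$. Define

$$
\phi_f=\sum_{n\le0}\big(|f(n)+w_n(f)|^2-|f(n)|^2\big)J_n .
$$

On the ball $\|f\|\le K$, the $n$th coefficient and its Lipschitz constant are at most $CK^{-998}\langle n\rangle^{-999}$. Let $f,g$ lie in this ball, and put $\delta=\|f-g\|$ and $G=gg^*$. Since $992=16\cdot62$, summation and Cauchy's estimates give, for $j\le2$,

$$
|\phi_f^{(j)}|\le\lambda^{16}\gamma^2,\qquad |\phi_f^{(j)}-\phi_g^{(j)}|\le\delta\lambda^{16}\gamma^2. \tag{13}
$$

By Eq. (10), we also have

$$
|F^{(j)}|\le CL^2\gamma^2,\qquad |F^{(j)}-G^{(j)}|\le C\delta L^2\gamma^2. \tag{14}
$$

*Step 2: Moving the zeros.* We use the following rule repeatedly.

(N) Let $\Phi$ be entire with $|\Phi''|\le CL^2\gamma^2$. Suppose that at $t_0$ we have $|\Phi'|\ge\lambda\gamma^2/4$ and $|\Phi|\le a\gamma^2$, where $a\le\lambda^4$. Then $\Phi$ has exactly one zero in $|t-t_0|\le\lambda^2$. This zero is simple and lies within $8a/\lambda$ of $t_0$.

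Indeed, $t\mapsto t-\Phi(t)/\Phi'(t_0)$ is a $\frac12$-contraction on that disc and moves its center by at most $4a/\lambda$.

Let $f\in\mathcal G$. By (N), each zero $\zeta$ of $F$ is simple and has no other zero within distance $\lambda(\zeta)^2$. A unit square therefore contains at most $C\lambda^{-4}$ zeros. The zeros of $F$ are those of $f$ together with their conjugates, so a real zero would be double. Consequently,

$$
|\operatorname{Im}\zeta|\ge\lambda(\zeta)^2/2,\qquad \sum_\zeta\lambda(\zeta)^5\le CK^{-62}. \tag{15}
$$

Let $\Omega$ be the union of the discs $|t-\zeta|<\lambda(\zeta)^3$ over the zeros of $F$. These discs have disjoint closures and miss $\mathbb R$. Outside $\Omega$ we have $|F|\ge\lambda^5\gamma^2$, since otherwise (N) would give a zero within $8\lambda^4$.

For each zero $\zeta$ of $f$, rule (N) gives a zero $\zeta+d_\zeta$ of $F+\phi_f$. For $t\notin\Omega$,

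$$
|d_\zeta|\le8\lambda(\zeta)^{15},\qquad \frac{\langle t\rangle}{|t-\zeta|}\le1+\frac{\langle\zeta\rangle}{\lambda(\zeta)^3}\le\lambda(\zeta)^{-4}. \tag{16}
$$

Define $R_f(t)=\prod_{f(\zeta)=0}\big(1-d_\zeta/(t-\zeta)\big)$. By Eqs. (15) and (16), the product converges and

$$
|R_f(t)-1|\le CK^{-62}/\langle t\rangle,\qquad t\notin\Omega. \tag{17}
$$

The function $\tilde f=fR_f$ is entire, and its zeros are the points $\zeta+d_\zeta$. Thus all zeros of $\tilde f\tilde f^*$ are simple and are zeros of $F+\phi_f$. The quotient

$$
\frac{F+\phi_f}{\tilde f\tilde f^*}=\frac{1+\phi_f/F}{R_fR_f^*}
$$

is therefore entire. It tends to one at infinity outside $\Omega$, and by the maximum principle also inside the discs. By Liouville's theorem it equals one. Hence

$$
|\tilde f(n)|^2=|f(n)+w_n(f)|^2,\qquad n\le0. \tag{18}
$$

Put $u(f)=\tilde f-f$. By Eqs. (10) and (17) and the maximum principle, $|u(f)|\le C\gamma$ on $\mathbb C$, so $u(f)$ has type at most $\omega_0$. Eqs. (11) and (17) then give $\|u(f)\|_{\mathcal H}\le CK^{-61}$.

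*Step 3: The Lipschitz bound.* Let $f,g\in\mathcal G$ and $\delta=\|f-g\|$. Take a zero $\zeta$ of $f$ with $\lambda(\zeta)^6\ge\delta$. By Eq. (14) and (N), $G$ has a zero $\zeta'$ with

$$
|\zeta-\zeta'|\le\delta\lambda^{-2}\le\lambda^4.
$$

We have $|f^*(\zeta)|=|F'(\zeta)/f'(\zeta)|\ge\lambda\gamma/(CL)$, whereas $|g^*(\zeta')-f^*(\zeta)|\le CL\lambda^4\gamma$. Thus $g^*(\zeta')\ne0$, and $\zeta'$ is a zero of $g$.

Pair $\zeta$ with $\zeta'$, and repeat with $f$ and $g$ exchanged. By the separation of zeros, each zero belongs to at most one pair. An unpaired zero of either function has $\lambda^6<\delta$. For such a zero and real $x$, Eq. (16) gives

$$
\langle x\rangle\,\frac{|d_\zeta|}{|x-\zeta|}\le8\delta\lambda^5.
$$

For a pair, let $d$ and $d'$ be the two displacements. They satisfy $d=-\phi_f(\zeta+d)/\alpha$ and $d'=-\phi_g(\zeta'+d')/\alpha'$, where

$$
\alpha=\int_0^1F'(\zeta+sd)\,ds,\qquad \alpha'=\int_0^1G'(\zeta'+sd')\,ds.
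$$

Both denominators have modulus at least $\lambda\gamma^2/2$. Put $r=\delta\lambda^{-2}+|d-d'|$. By Eqs. (13) and (14), the numerators differ by at most $C\lambda^{16}\gamma^2r$ and the denominators by at most $CL^2\gamma^2r$. Hence $|d-d'|\le\lambda^{13}r$, which implies $|d-d'|\le2\delta\lambda^{11}$. For real $x$, it follows that

$$
\langle x\rangle\left|\frac d{x-\zeta}-\frac{d'}{x-\zeta'}\right|
\le\lambda^{-4}\left(|d-d'|+\frac{|d'|\,|\zeta-\zeta'|}{|\operatorname{Im}\zeta'|}\right)\le C\delta\lambda^7 .
$$

Now compare the products $R_f$ and $R_g$ factor by factor. All partial products are uniformly bounded on $\mathbb R$, so Eq. (15) gives $|R_f(x)-R_g(x)|\le C\delta K^{-62}/\langle x\rangle$. Since

$$
u(f)-u(g)=(f-g)(R_f-1)+g(R_f-R_g),
$$

this difference has $L^2$-norm at most $CK^{-61}\delta$. By Eq. (11), $u:\mathcal G\to\mathcal H$ is $CK^{-61}$-Lipschitz.

*Step 4: Comparing the laws.* Kirszbraun's theorem states that a Lipschitz map from a subset of one real Hilbert space into another extends to the whole space with the same constant [13]. Extend $u$ to $\mathcal B$ in this way. As $\mathcal G$ is nonempty, $\|u(f)\|_{\mathcal H}\le CK^{-60}(1+\|f\|)$.

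By Lemma 2, the laws of $h+u(h)$ and $h$ are within $CK^{-60}$. By Eq. (18), $h+u(h)$ has the perturbed past gains whenever $h\in\mathcal G$. Lemma 3 completes the proof. ∎

We can now insert arbitrary fades into the future. Let $Y$ be the information of the policy in slot 0, including its seed, and let $Z_k=(h(1),\dots,h(k))$. Let $\mu_k$ be the uniform probability measure on $\mathbb D^k$, where $\mathbb D$ is the complex unit disc. For a measurable set $\Gamma$ of pairs $(y,z)$, define

$$
\Gamma^\circ=\big\{z\in\mathbb D^k:\ \Pr\{(Y,z)\in\Gamma\}\ge1/(4k^2)\big\}.
$$

In this definition, $z$ is fixed and $Y$ has its unconditional law.

**Lemma 5.** Fix a policy type and let $\nu\ge\nu_c$. There is a constant $C$ such that, with $\eta_k=1/\exp_2(Ck^6)$, all $k\ge1$, all $\Gamma$, and all measurable $\psi\ge0$ satisfy

$$
\mathbb E\{\psi(Z_k);(Y,Z_k)\in\Gamma\}\ge\eta_k\int_{\Gamma^\circ}\psi\,d\mu_k. \tag{19}
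$$

*Proof:* Let $K=C_1k$ with $C_1$ large. We first construct $v_1,\dots,v_k\in\mathcal H$ with $v_j(i)=\mathbb I\{i=j\}$ for $1\le i\le k$ and $\|v_j\|_{\mathcal H}\le\exp(Ck^6)$. Writing $V(z)=\sum_jz_jv_j$, we also require the following. For each $z\in\mathbb D^k$, replacing $h$ by

$$
h^z=h+V(z-Z_k)
$$

changes the law of $Y$ by at most $C/K^2$ in total variation, where this $C$ does not depend on $C_1$.

For phase-aware policies, $\omega_0\ge\pi$. We take $v_j(t)=\operatorname{sinc}(\pi(t-j))$, which leaves the past unchanged.

For gain-aware policies, put $m=k+1000$ and $N=C_2m^6$. We use the transform of the Kaiser window,

$$
\chi(t)=\operatorname{sinc}\big(\sqrt{t(t-N)}/m\big),\qquad
v_j(t)=\left(\frac{\chi(t)}{\chi(j)}\right)^m\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{t-i}{j-i}.
$$

Since sinc is even, $v_j$ is entire of type at most $1<\omega_0$. The product is at most $(k\langle t\rangle)^k$ in modulus. The inequality $(\sinh s)/s\ge s^2/6$ gives $\chi(j)\ge N/(12m^2)\ge1$. On $\mathbb R$ we have $|\chi|\le e^{N/m}$, and $|\chi(x)|\le2m/|x|$ for $|x|\ge2N$. The norm bound follows from Eq. (11).

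For $n\le0$, we have $|\chi(n)|\le2m/\langle n\rangle$. Therefore

$$
|v_j(n)|\le(24m^4/N)^m\langle n\rangle^{-1000}\le\big(C_2k^2\langle n\rangle/24\big)^{-1000}.
$$

By Eq. (10), $\sum_j|z_j-f(j)|\le Ck^2(1+\|f\|)$. If $C_2$ is large in terms of $C_1$, Lemma 4 applies to $w_n(f)=\sum_j(z_j-f(j))v_j(n)$ and gives the required property.

We next compare $h^z$ with the channel conditioned on $Z_k=z$. Let $V_0(z)$ be the element of $\mathcal H$ of least norm with values $z$ at $1,\dots,k$. Gaussian regression gives $h=h_0+V_0(Z_k)$, with $h_0$ independent of $Z_k$. The Cameron–Martin space $\mathcal H_0$ of $h_0$ consists of the elements of $\mathcal H$ that vanish at $1,\dots,k$. The conditioned channel is $h_0+V_0(z)$, and

$$
h^z=h_0+V_0(z)+(V-V_0)(z-Z_k).
$$

The last term is the orthogonal projection of $V(z-Z_k)$ onto $\mathcal H_0$. When $\max_{1\le j\le k}|h(j)|\le K$, its norm is at most $\rho=\exp(Ck^6)$. The complementary event has probability at most $ke^{-K^2}\le C/K^2$.

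By the Cameron–Martin theorem [14], shifting $h_0$ by $w\in\mathcal H_0$ gives a law whose density has second moment $\exp(2\|w\|_{\mathcal H}^2)$. Conditioning on $Z_k$ and applying the Cauchy–Schwarz inequality, we obtain, for every measurable $B$,

$$
\Pr\{Y\in B\}\le C/K^2+e^{\rho^2}\Pr\{Y\in B\mid Z_k=z\}^{1/2}.
$$

Choose $C_1$ so that the first term is at most $1/(8k^2)$. For $z\in\Gamma^\circ$, this gives

$$
\Pr\{(Y,z)\in\Gamma\mid Z_k=z\}\ge e^{-2\rho^2}/(64k^4).
$$

Finally, the covariance of $Z_k$ has determinant at most one by Hadamard's inequality. On $\mathbb D^k$, the density of $Z_k$ with respect to $\mu_k$ is thus at least $\exp(-\|V_0(z)\|_{\mathcal H}^2)\ge e^{-\rho^2}$. Integrating over $z$ proves Eq. (19). ∎

### C. Optimal Tail at and above the Critical Doppler Frequency

The constant $\eta_k$ is very small, but it does not depend on the depth of the fades. Theorem 2 shows that it costs no level of the tower.

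**Theorem 2.** Fix a policy type and let $\nu\ge\nu_c$. For $P\ge1$, every policy of that type with $P_{\rm avg}\le P$ satisfies

$$
\varepsilon(q)\ge1/\exp_{q+1}(CP),\qquad q=0,1,2,\dots
$$

This remains true if $\varepsilon(q)$ is defined with a lower limit.

*Proof:* Let $D=q+1$. The sequence $\sum_{k=1}^Dk^{-2}\mathbb E\{P[n+k]\}$ has upper time average at most $2P$. It is therefore at most $4P$ on a set of slots $n$ of lower density at least $1/2$.

Fix such an $n$. By stationarity, Lemma 5 applies with $n$ as the time origin, and $s[n+k]$ is a function of $(Y,Z_k)$. Let $\Gamma_k$ be the set on which $s[n+k]>1/(4k^2)$. On this set, $P[n+k]\ge1/(4k^2|z_k|^2)$. Hence Eq. (19) gives

$$
\int_{\Gamma_k^\circ}|z_k|^{-2}d\mu_k\le16Pk^4/\eta_k\le\beta_k-1,\qquad \beta_k=P\exp_2(C_3k^6). \tag{20}
$$

Here $C_3$ is large enough that the last inequality holds and that $\ln\beta_{k+1}\le\beta_k$ for all $k\ge1$.

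Let $A_k$ be the set of $z\in\mathbb D^k$ with $(z_1,\dots,z_j)\notin\Gamma_j^\circ$ for every $j\le k$. Put $p_k=\mu_k(A_k)$ and $p_0=1$. Under $\mu_k$, the variable $|z_k|^2$ is uniform on $[0,1]$ and independent of the earlier coordinates.

For $0<\theta<1$, integrate $|z_k|^{-2}$ over $A_{k-1}\times\{\theta<|z_k|^2\le1\}$. This set lies in $\Gamma_k^\circ\cup A_k$, so

$$
p_{k-1}\ln(1/\theta)\le\beta_k-1+p_k/\theta .
$$

Taking $\theta=\exp(-\beta_k/p_{k-1})$ shows inductively that $p_k\ge\exp(-\beta_k/p_{k-1})>0$. With $x_k=3\beta_{k+1}/p_k$, we obtain

$$
x_k\le3\beta_{k+1}e^{x_{k-1}/3}\le3e^{2x_{k-1}/3}\le e^{x_{k-1}}.
$$

Therefore $x_D\le\exp_D(3\beta_1)=\exp_D(CP)$.

Fix $z\in A_D$. By the union bound over $Y$, none of $\Gamma_1,\dots,\Gamma_D$ occurs with probability at least $1-\sum_k1/(4k^2)>1/2$. Apply Lemma 5 once more, with $\psi=1$, to the set on which none of them occurs. In the actual system, this event has probability at least $\eta_Dp_D$.

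On this event, less than half a nat is sent during $D$ slots, so $q[n+D+1]>q$. Averaging over $n$ gives

$$
\varepsilon(q)\ge\eta_Dp_D/2\ge p_D/\beta_D\ge1/x_D . \qquad ∎
$$

Combining the results gives the classification. For a fixed policy type, let $\varepsilon^*(q,P)$ be the infimum of $\varepsilon(q)$ subject to $P_{\rm avg}\le P$. We say that the *tower law* holds if no finite-power policy has $\varepsilon(q)=0$ for any $q$, and there are constants $C$ and $P_0$ such that

$$
\frac1{\exp_{q+1}(CP)}\le\varepsilon^*(q,P)\le\frac1{\exp_{q+1}(P/8)},\qquad q\ge0,\ P\ge P_0. \tag{21}
$$

**Theorem 3.** For the Rayleigh link of Section II with a spectrum satisfying Eq. (1),

- if $\nu<1/4$, it belongs to Scenario 1 for both policy types;
- if $1/4\le\nu<1/2$, it belongs to Scenario 1 for phase-aware policies and obeys the tower law for gain-aware policies;
- if $\nu\ge1/2$, it obeys the tower law for both policy types.

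*Proof:* The Scenario 1 claims follow from Theorem 1, and the lower bounds from Theorem 2. For the upper bound in Eq. (21), take $b=P/4$ in Lemma 1. When $P$ is large, $b\ge5$ and $eb+C\le P$. ∎

The policy in this last proof uses only $q[n]$ and $X_n$, and it serves all $q$ at once. Thus, for $\nu\ge\nu_c$ and $P\ge P_0$, the entire channel history is worth at most a constant factor in power. Since the last case includes i.i.d. Rayleigh fading, Eq. (21) also gives the limit of the "arbitrary" decay rates in [1].

## IV. Numerical Result

In this section, we evaluate the formulas directly, since most of the probabilities are too small to simulate. For $b=5$, Eq. (6) gives

$$
\tau_0\approx6.7\times10^{-3},\qquad \tau_1\approx7.7\times10^{-17},\qquad \tau_2\approx\exp(-8.1\times10^{14}).
$$

For any spectrum satisfying Eq. (1), the policy of Lemma 1 has $\varepsilon(q)\le\sum_{k\ge q}\tau_k$, and the first term dominates this sum.

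To locate the thresholds, take a 3.5 GHz carrier and one short transmission every 0.5 ms. Then $\nu=1/4$ and $\nu=1/2$ correspond to speeds of about 154 km/h and 308 km/h. Between these speeds, knowledge of the phase decides whether zero violation is possible in the model, although the phase does not appear in Eq. (2).

## V. Conclusion

In this paper, we determined when causal channel knowledge permits zero queue length violation at finite power, for Rayleigh fading whose Doppler spectrum is bounded below on its band. The condition is $\nu<1/4$ with gain observations and $\nu<1/2$ when phases are also observed. Otherwise, at large power, the optimal tail is the reciprocal of a tower of height $q+1$, and only the constant multiplying the power remains undetermined. As in [1], the results assume exact channel observations, error-free transmission at the Shannon rate, and no peak power limit. Spectra with gaps inside the band, and the least power that achieves zero violation, remain open.
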